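# Discrete Choice with Generalized Social Interactions in Small Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many agents must be observed in each network to recover endogenous interaction effects when network effects and agents' expectations are both unobserved. In the $K$-type binary choice model of Volpe (2026), the existing result requires networks of unbounded size, and its condition for root-$N$ inference implies infinite expected size. I show that, with logistic errors and one continuous covariate, $K+1$ agents per network suffice for point identification and root-$N$ estimation. Without covariates, I extend Volpe's theorem to size distributions with polynomial tails for any smooth error distribution, exponential tails for any analytic one, and Poisson tails for the logit. Converse results show that identification fails in bounded networks without a continuous covariate, and that the tail conditions are sharp in order for the probit and the two-type logit.

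**Keywords:** social interactions, discrete choice, network fixed effects, measurement error, exact moment conditions, root-$N$ estimation.

## 1. Introduction

Peer effects are often estimated from many small groups, such as classrooms or work teams. In binary choice models with incomplete information (Brock and Durlauf, 2001, 2007), agents respond to the expected behavior of their group. The researcher sees only a few binary draws from this expectation, and she must also allow for unobserved factors that shift the whole group. Methods that accommodate such factors usually let group size diverge, as in Bhattacharya, Dupas, and Kanaya (2024) and Lin, Shi, and Zheng (2026).

In this paper, I study what can be learned when groups stay small. My starting point is Volpe (2026), who lets interaction effects vary across $K$ types of agents. His Theorem 3 identifies differences in these effects from finite networks, with unrestricted network effects, by a split-sample IV regression. The exact correction behind that theorem needs network sizes with unbounded support, and his condition for a finite variance makes their mean infinite. Section 2 reviews the model and this result.

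In Section 3, I obtain two improvements. First, I remove the need for large networks altogether in the logit model with a continuous covariate. One agent of each type, plus a second agent of one type in a positive fraction of networks, is enough for global identification and root-$N$ estimation (Theorem 1). The covariate may have arbitrarily small support, and network size may depend on the network effect. The key step is a weighting of a *single* agent's choice that estimates a nonlinear function of the equilibrium expectation without bias.

This approach draws on several earlier ideas. Replacing a latent criterion by an unbiased estimate is the corrected score principle of Stefanski (1989) and Nakamura (1990). The criterion is the exponential loss of Friedman, Hastie, and Tibshirani (2000), and related exponential weightings are used for mismeasured logit regressors by Huang and Wang (2001) and Chen, Hanfelt, and Huang (2015). The weights come from the classical representation theory of analytic functions on a half-plane (Aronszajn and Donoghue, 1956). Density weighting also underlies the special regressor method (Lewbel, 2000; Honoré and Lewbel, 2002), which needs a regressor with large support.

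Second, I strengthen Volpe's theorem in its own setting, without covariates. Identification holds without his bound on choice probabilities, and root-$N$ inference holds under much thinner tails, which the researcher need not know (Theorems 2 and 3). Here I adapt the random truncation of series from Monte Carlo methods (McLeish, 2011; Chopin, Crucinio, and Singh, 2024). A link between analyticity and exponential tails appears in Nacu and Peres (2005).

Finally, in Section 4, I show how far these conditions are necessary (Theorem 4). Hoshino (2026) shows that bounded binomial samples cannot guarantee identification of a regression among latent logit or probit indices whose joint law is unrestricted. That argument does not apply here, because equilibrium confines the latent probabilities to a curve. I show that this restriction does not restore identification. Table 1 summarizes the results.

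**Table 1. Network sizes and root-$N$ estimation**

| Errors | Covariates | Sufficient | Insufficient |
|---|---|---|---|
| Smooth (Volpe, 2026) | None | Tail heavier than $1/r$ | |
| Smooth | None | Tail at least $r^{-A}$, any $A$ | |
| Probit | None | Tail at least $e^{-\kappa r}$ | Tail below every exponential |
| Logit | None | Tail at least $(r!)^{-\gamma}$, $\gamma<2$ | Tail at most $(r!)^{-\gamma}$, $\gamma>2$, $K=2$ |
| Logit | Finite support | | Bounded size (not identified) |
| Logit | Continuous | $K+1$ agents | |

*Notes.* "Tail" is the probability of sampling at least $r$ agents per type. The theorems give the exact conditions.

## 2. Model

### 2.1. Choices and Equilibrium

There are $N$ i.i.d. networks and $K\ge2$ types. An agent $i$ of type $k$ in network $n$ chooses

$$\omega_i=\mathbb 1\{\zeta_n^k+X_i'c+\varepsilon_i\ge0\},\qquad \zeta_n^k=h_k+\alpha_n+\sum_{\ell=1}^KJ_{k\ell}m_n^\ell. \tag{1}$$

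Here $\alpha_n$ is an unobserved network effect, $\mathbf J=[J_{k\ell}]$ is the interaction matrix, and $X_i$ is an observed covariate. The distribution $F_k$ of $\varepsilon_i$ is known and symmetric about zero, with a positive $C^\infty$ density. The expectations $m_n=(m_n^1,\dots,m_n^K)'$ solve

$$m_n^k=G_k(\zeta_n^k),\qquad G_k(\zeta)=\int F_k(\zeta+x'c)\,dF_{X|k}(x). \tag{2}$$

If (2) has several solutions, any of them may be selected. Without covariates, $G_k=F_k$. The model is *logit* if every $F_k$ equals $\Lambda(z)=(1+e^{-z})^{-1}$, and *probit* if every $F_k$ is standard normal.

Let $M_n=(1,m_n')'$. The target is $\beta=(h_1-h_2,\,J_{11}-J_{21},\dots,J_{1K}-J_{2K})'$, which satisfies

$$\zeta_n^1-\zeta_n^2=M_n'\beta. \tag{3}$$

Every other pair of types is covered by relabeling.

### 2.2. Sampling and the Existing Result

The researcher observes $(\omega_i,X_i)$ for $I_n^k$ agents of type $k$, and may discard agents when forming this sample. Write $I_n=(I_n^1,\dots,I_n^K)$. I maintain Volpe's two assumptions, with the conditioning made explicit.

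**Assumption B.1.** Given $(\alpha_n,m_n,I_n)$, the sampled pairs $(X_i,\varepsilon_i)$ are independent, with law $F_{X|k}\times F_k$ for type $k$.

**Assumption B.2.** $\operatorname{Var}(m_n)$ is nonsingular.

Volpe's Theorem 3 identifies $\beta$ in the model without covariates. It also identifies $h_k$, $d$, and $J_{k\ell}$ when $\alpha_n=W_n'd$ for an observed $W_n$. The construction that completes its proof (his Appendix B.2) bounds $m_n^k$ away from zero and one. It also uses a subsample whose size is independent of $(m_n,W_n)$ and equals $2^j$ with known probability $\pi_j>0$ for every $j\ge1$. His condition for a finite variance is $\liminf_j\pi_{j+1}/\pi_j>1/2$, under which $\sum_j2^j\pi_j=\infty$.

## 3. Identification and Estimation in Small Networks

### 3.1. An Exponential Loss

The IV approach has to estimate $F_k^{-1}(m_n^k)$, which is singular at zero and one. In the logit model, I avoid this by exponentiating (3). For a weight $w_n>0$, define

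$$Q(b)=\mathrm E\Big[w_n\big(e^{\zeta_n^1-M_n'b/2}+e^{\zeta_n^2+M_n'b/2}\big)\Big]. \tag{4}$$

**Lemma 1.** *If Assumption B.2 holds and $\mathrm E(w_ne^{\zeta_n^1})<\infty$, then $Q$ has a positive definite Hessian everywhere, and its unique minimizer is $\beta$.*

*Proof.* By (3), $Q(b)=2\,\mathrm E\big[w_ne^{(\zeta_n^1+\zeta_n^2)/2}\cosh(M_n'(b-\beta)/2)\big]$. Since $M_n$ is bounded, $Q$ may be differentiated under the expectation. Its gradient vanishes at $\beta$. Its Hessian is the mean of $M_nM_n'$ times a positive weight, which is positive definite by B.2. ∎

It remains to choose $w_n$ so that $Q$ can be estimated. Throughout, $\mathcal B$ is a compact convex set with $\beta$ in its interior.

### 3.2. Identification with a Fixed Number of Agents

**Assumption B.3.** (i) $X_i$ is bounded, and $V_i=X_i'c$ has a bounded density $f_k$ in each type $k$. (ii) $I_n^k\ge1$ for all $k$. For some type $k$, $\operatorname{Var}(X|k)$ is nonsingular and $\mathrm P(I_n^k\ge2)>0$.

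Without covariates, one binary choice can estimate only affine functions of $m_n^k$ without bias. A continuous covariate changes this, because

$$\Lambda(\zeta+v)\Lambda(\zeta+y)=\frac{e^y\Lambda(\zeta+v)-e^v\Lambda(\zeta+y)}{e^y-e^v}.$$

Thus a product of two choice probabilities is a linear combination of single ones. To exploit this, define

$$H_k(v)=\mathrm{p.v.}\!\int\frac{f_k(y)}{1-e^{v-y}}\,dy,\qquad \psi_t(z)=(1-z)e^{tz-z^2},$$

$$g_{k,t}(v)=-\frac12\int_{-1}^1\psi_t'\big(H_k(v)+\mathrm i\pi sf_k(v)\big)\,ds, \tag{5}$$

where p.v. denotes the principal value and $\mathrm i^2=-1$. The factor $e^{-z^2}$ makes $\psi_t'$ bounded on horizontal strips. Hence $g_{k,t}$ is bounded even where $H_k$ is large or $f_k$ is small. It is real for real $t$.

**Lemma 2.** *In the logit model, let $f_k$ be any bounded density with compact support. For all $\zeta\in\mathbb R$ and $t\in\mathbb C$,*

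$$\int[1-\Lambda(\zeta+v)]\,g_{k,t}(v)f_k(v)\,dv=\psi_t(G_k(\zeta)). \tag{6}$$

Since $\Lambda(\zeta+v)e^{-v}=e^{\zeta}[1-\Lambda(\zeta+v)]$, the lemma yields two identities for an agent of type $k$. Conditional on $(\alpha_n,m_n,I_n)$,

$$(1-\omega_i)g_{k,t}(V_i)\ \text{ has mean }\ \psi_t(m_n^k),\qquad \omega_ie^{-V_i}g_{k,t}(V_i)\ \text{ has mean }\ e^{\zeta_n^k}\psi_t(m_n^k). \tag{7}$$

Now take the first sampled agent of each type $\ell$, with index $V_n^\ell$. Let $D_n^k=1$ if, among these $K$ agents, only the one of type $k$ chooses $\omega_i=1$, and let $D_n^k=0$ otherwise. For $b=(b_0,\dots,b_K)'$, set

$$L_n(b)=D_n^1\,e^{-V_n^1-b_0/2}\prod_{\ell=1}^Kg_{\ell,-b_\ell/2}(V_n^\ell)+D_n^2\,e^{-V_n^2+b_0/2}\prod_{\ell=1}^Kg_{\ell,b_\ell/2}(V_n^\ell). \tag{8}$$

To make this feasible, split the networks into three parts of equal size.

1. In the first part, estimate $c$ by conditional logit on pairs of agents of the type in B.3(ii) (Chamberlain, 1980).
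2. In the second, estimate each $f_k$ from the values $X_i'\hat c$ of the first sampled agents, using a triangular kernel with bandwidth $N^{-1/3}$.
3. In the third, let $\hat\beta$ minimize over $\mathcal B$ the average of $\hat L_n(b)$, the plug-in version of (8).

**Theorem 1.** *Suppose the model is logit and Assumptions B.1–B.3 hold. Then:*

*(i) $c$ and $\beta$ are point identified. The function $\mathrm E[L_n(b)]$ is strictly convex and is minimized at $\beta$.*

*(ii) Suppose also that, in each type, $X_i'\tilde c$ has a density that is Lipschitz on $\mathbb R$, uniformly over $\tilde c$ near $c$. Then $\sqrt N(\hat\beta-\beta)$ is asymptotically normal with mean zero.*

With two types, three agents per network suffice. The theorem places no restriction on the distribution of $\alpha_n$ beyond B.2, on its dependence with $I_n$, on the strength of interactions, or on equilibrium selection. The condition in (ii) holds if one covariate with a nonzero coefficient has a uniformly Lipschitz density given the others.

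### 3.3. Identification without Covariates

I now return to the setting of Volpe's theorem. Write $q_k=F_k^{-1}$.

**Assumption B.4.** For each $k$, $I_n^k\ge2$ is independent of $(\alpha_n,m_n)$, and $\tau_k(r)=\mathrm P(I_n^k>r)>0$ for all $r$.

Let the instrument $Z_n$ contain a constant and the choice of the first agent of each type. Let the regressor $R_n$ contain a constant and the choice of the second agent of each type. Then $\mathrm E(Z_nR_n')=\mathrm E(M_nM_n')$.

To build the outcome, let $T_j$ be the Chebyshev polynomials rescaled to an interval $[\delta,1-\delta]$, and expand $q_k=\sum_ja_{kj}T_j$ there. For a polynomial $T(x)=\sum_sp_sx^s$ of degree at most $r$, define $U_{n,r}^k[T]=\sum_sp_s\binom Ss/\binom rs$, where $S$ sums the choices of agents $2,\dots,r+1$ of type $k$. This statistic is unbiased for $T(m_n^k)$. Let $\hat\tau_k$ be the empirical analogue of $\tau_k$. For integers $r_j\to\infty$ specified in the proof, set

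$$\hat Y_n^k=\sum_{j:\,r_j<I_n^k}\frac{a_{kj}\,U^k_{n,r_j}[T_j]}{\hat\tau_k(r_j)},\qquad \hat\beta=\Big(\sum_nZ_nR_n'\Big)^{-1}\sum_nZ_n(\hat Y_n^1-\hat Y_n^2). \tag{9}$$

**Theorem 2.** *Suppose there are no covariates and Assumptions B.1, B.2, and B.4 hold. Then:*

*(i) $\beta$ is point identified.*

*(ii) Let $m_n^k\in[\delta,1-\delta]$ for all $k$ and a known $\delta\in(0,1/4]$. The estimator (9) is root-$N$ consistent and asymptotically normal if either of the following holds for all $k$ and all large $r$:*

- *(a) $\tau_k(r)\ge r^{-A}$ for some $A<\infty$;*
- *(b) $F_k$ is real analytic and $\tau_k(r)\ge e^{-\kappa r}$, where $\kappa>0$ is a constant determined by $\delta$ and $\{F_k\}_k$.*

*(iii) Let $\alpha_n=W_n'd$ for an observed, square-integrable $W_n$, and let the assumptions hold with $(W_n',m_n')'$ in place of $m_n$. Then (i) and (ii) hold for $(h_k,d',J_{k1},\dots,J_{kK})'$, with outcome $\hat Y_n^k$ and with $W_n$ added to $Z_n$ and $R_n$.*

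Volpe's sampling scheme satisfies B.4, and his variance condition implies (a). Theorem 2 therefore recovers both parts of his result under weaker conditions. In particular, root-$N$ inference is compatible with sizes that have any prescribed number of finite moments.

The logit model permits still thinner tails. With $w_n=(1-m_n^1)(1-m_n^2)$, the loss (4) becomes

$$Q(b)=\mathrm E\big[m_n^1(1-m_n^2)e^{-M_n'b/2}+m_n^2(1-m_n^1)e^{M_n'b/2}\big]=\sum_{r\in\mathbb N_0^K}a_r(b)\,\mu_r, \tag{10}$$

where $\mu_r=\mathrm E\prod_k(m_n^k)^{r_k}$ and the $a_r(b)$ are Taylor coefficients in $m_n$. Let $S_n^k$ sum the sampled choices of type $k$. Let $\hat\mu_r$ average $\prod_k\binom{S_n^k}{r_k}/\binom{I_n^k}{r_k}$ over the networks with $I_n\ge r$ componentwise, with $\hat\mu_r=0$ if there are none. Write $|r|=\sum_kr_k$ and $r!=\prod_kr_k!$.

**Theorem 3.** *Suppose the model is logit without covariates, Assumptions B.1 and B.2 hold, and $I_n$ is independent of $(\alpha_n,m_n)$. Suppose that, for some $a>0$ and $\gamma<2$,*

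$$\mathrm P(I_n\ge r)\ge a^{1+|r|}(r!)^{-\gamma}\quad\text{for all }r\in\mathbb N_0^K. \tag{11}$$

*Then $\beta$ is point identified, and the minimizer of $\hat Q(b)=\sum_ra_r(b)\hat\mu_r$ over $\mathcal B$ is root-$N$ consistent and asymptotically normal.*

No bound on the choice probabilities is needed. Independent Poisson counts with any positive means satisfy (11) with $\gamma=1$, as does a Poisson count common to all types.

## 4. Limits to Identification and Estimation

The converse results apply to regular designs in which the network effect varies continuously. Write $\zeta_n=(\zeta_n^1,\dots,\zeta_n^K)'$.

**Assumption C.** $\alpha_n$ is bounded, $I_n$ is independent of $(\alpha_n,m_n)$, and one of the following holds.

- **(L)** The model is logit, with covariates absent or finitely supported. The matrix $\mathrm{Id}-\mathbf J\operatorname{diag}[G_k'(\zeta^k)]$ is nonsingular on the support of $\zeta_n$. No nontrivial integer combination of $\zeta_n^2-\zeta_n^1,\dots,\zeta_n^K-\zeta_n^1$ has an atom.
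- **(P)** The model is probit without covariates, $\alpha_n$ has no atoms, and $\sum_\ell|J_{k\ell}|<\sqrt{2\pi}$ for all $k$. The numbers $h_2-h_1,\dots,h_K-h_1$ are linearly independent over $\mathbb Q$.

*Example.* Take Volpe's simulation values $h=(1,0)$, $J_{11}=J_{22}=1.5$, and $J_{12}=J_{21}=-1$, with $\alpha_n$ uniform on $[-2,2]$. Under probit errors, (P) holds. Under logit errors, (2) is a contraction, so $\zeta^1-\zeta^2=1+2.5(m^1-m^2)$ is analytic in $\alpha\in\mathbb R$. It tends to one as $\alpha\to-\infty$ but never equals one, since $m^1=m^2$ would imply $\zeta^1=\zeta^2$. It is therefore nonconstant, and (L) holds.

**Theorem 4.** *Suppose Assumptions B.1, B.2, and C hold. Then:*

*(i) If $I_n$ is bounded, every $(\tilde h,\tilde{\mathbf J})$ in a neighborhood of $(h,\mathbf J)$ is observationally equivalent to the truth. No nonzero linear combination of $\beta$ is identified.*

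*(ii) Let there be no covariates, and suppose that either:*

- *(a) (P) holds and $\mathrm P(I_n^k\ge r)^{1/r}\to0$ for all $k$; or*
- *(b) (L) holds, $K=2$, and $\mathrm P(I_n^k\ge r)\le C^r(r!)^{-\gamma}$ for $k=1,2$, all $r\ge1$, and some $C<\infty$ and $\gamma>2$.*

*Then, for every $u\in\mathbb R^{K+1}$, there are data generating processes with the same size distribution and with parameter $\beta+t_Nu$, where $t_N\to0$ and $\sqrt Nt_N\to\infty$, whose samples of $N$ networks converge to the true sample law in total variation.*

Part (i) shows that Theorem 1 fails if the covariate is finitely supported, and that Theorem 2 fails if sizes are bounded. In part (ii), no estimator of any coordinate of $\beta$ can be root-$N$ consistent both at the truth and along the alternatives.

These alternatives satisfy B.1 and B.2, their choice probabilities obey a common bound $\delta$, and their laws of $m_n$ converge to the true one. The error bounds behind Theorems 2 and 3 are uniform along such sequences. The upper and lower bounds thus concern the same notion of consistency. With Poisson sizes, for instance, root-$N$ estimation is possible in the logit model and impossible in the probit model.

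## 5. Conclusion

The network sizes needed to estimate interaction effects depend on the error distribution and on the available covariates. With logistic errors and a continuous covariate, $K+1$ agents suffice. Without covariates, sizes must be unbounded, but their tails can be far thinner than previously required. I have not determined the best constant $\kappa$ in Theorem 2, the boundary case $\gamma=2$, or the logit threshold for $K\ge3$. The efficiency and finite-sample behavior of the estimators also remain to be studied.

## Appendix

Throughout, $C$ denotes a finite constant that may change between appearances.

### Proof of Lemma 2

Drop the index $k$. Both sides of (6) are entire in $t$, so take $t$ real. Let $\varrho(w)=f(\log w)$ for $w>0$ and $\varrho(w)=0$ otherwise. Define

$$\mathcal C(z)=\int\frac{\varrho(w)}{w-z}\,dw.$$

Substituting $w=e^v$ gives $\mathcal C(-e^{-\zeta})=G(\zeta)$. On the upper half-plane, $\operatorname{Im}\mathcal C$ is $\pi$ times the Poisson integral of $\varrho$, so it lies in $[0,\pi\sup f]$. By the Sokhotski–Plemelj formula, $\mathcal C(e^v+\mathrm iy)\to H(v)+\mathrm i\pi f(v)$ as $y\downarrow0$, for almost every $v$. On the negative axis, $\mathcal C$ is analytic and real.

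Let $\Psi=\psi_t\circ\mathcal C-\psi_t(0)$. Since $\psi_t$ is bounded on horizontal strips, $\operatorname{Im}\Psi$ is a bounded harmonic function on the upper half-plane. By Fatou's theorem, it is the Poisson integral of its boundary values. These vanish on the negative axis. At $e^v$, by (5), they equal

$$\operatorname{Im}\psi_t\big(H(v)+\mathrm i\pi f(v)\big)=-\pi g_t(v)f(v).$$

Hence $\Psi(z)$ and $-\int_0^\infty g_t(\log w)\varrho(w)(w-z)^{-1}dw$ have the same imaginary part. They differ by a constant, which is zero because both vanish at infinity. By continuity, they also agree at $z=-e^{-\zeta}$:

$$\psi_t(G(\zeta))-\psi_t(0)=-\int\Lambda(\zeta+v)g_t(v)f(v)\,dv.$$

Letting $\zeta\to\infty$ and using $\psi_t(1)=0$ gives $\psi_t(0)=\int g_tf$. Adding the two equations yields (6). ∎

### Proof of Theorem 1

*Part (i).* For two agents $i,j$ of the same type and network, B.1 gives

$$\mathrm P(\omega_i=1\mid\omega_i+\omega_j=1,X_i,X_j,\alpha_n,m_n,I_n)=\Lambda\big((X_i-X_j)'c\big).$$

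By B.3(ii), this identifies $c$, and hence $f_k$ and $g_{k,t}$. By (7) and conditional independence, $\mathrm E[L_n(b)]$ equals (4) with $w_n=\prod_\ell(1-m_n^\ell)e^{-(m_n^\ell)^2}>0$. The variable $e^{\zeta_n^1}(1-m_n^1)$ is at most $\mathrm E(e^{-V_i}\mid k=1)<\infty$, so Lemma 1 applies.

*Part (ii).* The conditional logit likelihood is concave, with bounded regressors and nonsingular information. Thus $\Delta_c=\hat c-c$ is root-$N$ consistent and asymptotically normal. The rest of the proof has four steps. In the first two, I fix a type and drop its index. Expectations over $X$ hold the first two parts of the sample fixed.

*Step 1: the estimated weights.* Let $f_*$ be the density of $X'\hat c$ given $\hat c$, let $\Delta_f=\hat f-f_*$, and let $\eta=N^{-1/3}$. With probability approaching one, $f$, $f_*$, and $\hat f$ are supported in a fixed compact interval $\mathcal V$ and are bounded by a fixed constant. For $\hat f$, this follows from a Chernoff bound on the counts in $O(1/\eta)$ bins of width $\eta$. Write $\|\cdot\|$ for the $L^2(\mathcal V)$ norm. The usual bias and variance bounds give

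$$\|\Delta_f\|=O_p\big(\eta+(N\eta)^{-1/2}\big)=O_p(N^{-1/3}).$$

The distribution functions of $X'\hat c$ and $V$ differ by at most $C|\Delta_c|$, and both densities are Lipschitz. Difference quotients with step $|\Delta_c|^{1/2}$ then give $\sup|f_*-f|=O_p(N^{-1/4})$.

Let $t$ range over a complex disc whose interior contains $\pm b_\ell/2$ for all $b\in\mathcal B$. The kernel $1/(1-e^{v-y})$ equals $1/(y-v)$ plus a smooth function of $y-v$. The map $f\mapsto H$ is therefore bounded on $L^2(\mathcal V)$, like the Hilbert transform, and it commutes with differentiation. Since $\psi_t''$ is bounded on strips, (5) implies, uniformly in $t$,

$$\|\hat g_t-g_t\|\le C\|\hat f-f\|=O_p(N^{-1/4}).$$

It also implies that $g_t$ is bounded in the Sobolev space $\mathcal S$ of functions on $\mathcal V$ with a square-integrable derivative. In particular, the $g_t$ are uniformly Hölder continuous, so

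$$\sup_t\,\mathrm E\,|\hat g_t(X'\hat c)-g_t(V)|^2=o_p(1). \tag{12}$$

*Step 2: the mean of one factor.* Put $p_0(v)=1-\Lambda(\zeta+v)$ and $p_1(v)=\Lambda(\zeta+v)e^{-v}=e^\zeta p_0(v)$. These functions and their first two derivatives are bounded on $\mathcal V$, uniformly in $\zeta$. Each agent contributes to $\hat L_n$ a factor whose conditional mean is one of

$$A_0=\mathrm E\big[(1-\Lambda(\zeta+V))\,\hat g_t(X'\hat c)\big],\qquad A_1=\mathrm E\big[\Lambda(\zeta+V)e^{-X'\hat c}\,\hat g_t(X'\hat c)\big].$$

Expand $\Lambda(\zeta+V)$ around $\zeta+X'\hat c$, use (12), and write $f_*=\hat f-\Delta_f$. Since $\|\hat g_t-g_t\|\,\|\Delta_f\|=O_p(N^{-7/12})$, for $j=0,1$,

$$A_j=\int p_j\hat g_t\hat f-\int p_jg_t\Delta_f+(-1)^j\,\mathrm E\big[\Lambda'(\zeta+V)e^{-jV}g_t(V)X\big]'\Delta_c+o_p(N^{-1/2}).$$

Lemma 2 applies exactly to the density $\hat f$. It shows that the first term equals $(\int p_j\hat f)\exp(t\hat G-\hat G^2)$, where $\hat G=1-\int p_0\hat f$. Moreover,

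$$\int p_j(\hat f-f)=\int p_j\Delta_f+\mathrm E[p_j'(V)X]'\Delta_c+O_p(N^{-1}).$$

A Taylor expansion, with quadratic remainder $O_p(N^{-2/3})$, now gives

$$A_j=e^{j\zeta}\psi_t(G(\zeta))+\int a_j(\zeta,t,v)\Delta_f(v)\,dv+d_j(\zeta,t)'\Delta_c+o_p(N^{-1/2}), \tag{13}$$

uniformly in $\zeta$ and $t$. Here $a_j$ and $d_j$ are nonrandom and analytic in $t$, the $d_j$ are bounded, and the $a_j(\zeta,t,\cdot)$ are bounded in $\mathcal S$.

*Step 3: the mean of the gradient.* Multiply the $K$ expansions (13) in each term of (8), and integrate over $(\alpha_n,m_n)$. Products of linear terms are $O_p(N^{-2/3})$. The remainder is analytic and uniformly small on a complex neighborhood of $\beta$, so Cauchy's formula permits differentiation in $b$. Since $\nabla Q(\beta)=0$,

$$\mathrm E[\nabla\hat L_n(\beta)\mid\text{first two parts}]=\sum_k\int\bar a_k\,\Delta_{f,k}+\bar D\Delta_c+o_p(N^{-1/2}),$$

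for a fixed matrix $\bar D$ and fixed functions $\bar a_k$ with components in $\mathcal S$. Extend each $\bar a_k$ to $\mathbb R$ with compact support and a square-integrable derivative. Let $\mathcal K_\eta$ be the scaled kernel. By its symmetry, the mean of $\int\bar a_k\Delta_{f,k}$ given $\hat c$ is

$$-\frac12\iint\mathcal K_\eta(y)\,[\bar a_k(v+y)-\bar a_k(v)]\,[f_{*,k}(v+y)-f_{*,k}(v)]\,dv\,dy=O(\eta^2)=o(N^{-1/2}).$$

What remains of $\int\bar a_k\Delta_{f,k}$ is the centered average of $(\mathcal K_\eta*\bar a_k)(X_i'\hat c)$ over the second part. Because $\bar a_k$ is uniformly continuous, this equals the centered average of $\bar a_k(V_n^k)$ up to $o_p(N^{-1/2})$.

*Step 4: conclusion.* By (12) and Cauchy's formula, the conditionally centered average of $\nabla\hat L_n(\beta)$ over the third part equals the average of $\nabla L_n(\beta)$ up to $o_p(N^{-1/2})$. To first order, the sample gradient at $\beta$ is thus a sum of three independent, asymptotically normal terms, one from each part.

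The sample criterion is bounded and analytic on a complex neighborhood of $\mathcal B$, and by (12) it converges pointwise in probability to $Q$. It therefore converges uniformly on $\mathcal B$, together with its Hessian. Lemma 1 gives consistency, and expanding the first-order condition gives asymptotic normality. ∎

### Proofs of Theorems 2 and 3

**Lemma A.1.** *In each network, let $E_{n,j}$ be events with probabilities $\tau_j>0$. Let $\xi_{n,j}$ have mean $\mu_j$ and second moment at most $\sigma_j^2$ given $E_{n,j}$. Let $\hat\mu_j$ average $\xi_{n,j}$ over the networks in which $E_{n,j}$ occurs, with $\hat\mu_j=0$ if there are none. Then*

$$N\,\mathrm E|\hat\mu_j-\mu_j|^2\le2\sigma_j^2/\tau_j.$$

*If $\sum_j|a_j|\sigma_j\tau_j^{-1/2}<\infty$, then $\sum_ja_j(\hat\mu_j-\mu_j)$ equals, up to $o_p(N^{-1/2})$, the sample average of the mean-zero, square-integrable variable $\sum_ja_j\mathbb 1\{E_{n,j}\}(\xi_{n,j}-\mu_j)/\tau_j$.*

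*Proof.* Given the number $N_j$ of such networks, the mean squared error is at most $2\sigma_j^2/(N_j+1)$, including when $N_j=0$. For a binomial count, $\mathrm E[1/(N_j+1)]\le1/(N\tau_j)$. This proves the bound. The expansion holds for each $j$ by the delta method. By Minkowski's inequality, the tails of both series, multiplied by $\sqrt N$, are small in $L^2$ uniformly in $N$. ∎

*Proof of Theorem 2.* (i) Given $I_n^k>r$, multiply $Z_n$ by the choices of agents $2,\dots,r+1$ of type $k$. By B.1 and B.4, the product has mean $\mathrm E[M_n(m_n^k)^r]$. By the Weierstrass theorem, $\mathrm E[M_n\varphi(m_n^k)]$ is then identified for every continuous $\varphi$ on $[0,1]$.

Let $[x]_B$ denote $x$ truncated to $[-B,B]$. The function $[q_k]_B$ is continuous on $[0,1]$, so $\mathrm E[M_n([\zeta_n^1]_B-[\zeta_n^2]_B)]$ is identified. The difference in parentheses is bounded in absolute value by $|M_n'\beta|$. As $B\to\infty$, the expectation therefore converges to $\mathrm E(M_nM_n')\beta$. Since $\mathrm E(M_nM_n')=\mathrm E(Z_nR_n')$ is nonsingular, $\beta$ is identified.

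(ii) Fix $j\ge1$, $\rho\in(0,1]$, and $r\ge j/\rho^2$. Given $m_n^k=x$, expand $U_{n,r}^k[T_j]$ in products of the centered choices $\omega_i-x$. These products are orthogonal, so

$$\mathrm E\big(U_{n,r}^k[T_j]^2\mid m_n,I_n\big)=\sum_{s=0}^j\bigg(\frac{T_j^{(s)}(x)}{s!}\bigg)^2\frac{[x(1-x)]^s}{\binom rs}\le\frac43\max_{|z-x|=\rho}|T_j(z)|^2.$$

The inequality uses Cauchy's estimate, $x(1-x)\le1/4$, and $\binom rs\ge(r/j)^s\ge\rho^{-2s}$.

After rescaling $[\delta,1-\delta]$ to $[-1,1]$, such a point $z$ lies within $4\rho$ of the interval. Write the rescaled point as $\cos\theta$. Then $\cosh(\operatorname{Im}\theta)\le1+4\rho$, which gives $|T_j(z)|=|\cos j\theta|\le e^{3j\sqrt\rho}$. Hence Lemma A.1 applies to $\xi_{n,j}=Z_nU^k_{n,r_j}[T_j]$ and $E_{n,j}=\{I_n^k>r_j\}$, with

$$\mu_j=\mathrm E[M_nT_j(m_n^k)],\qquad\sigma_j=Ce^{3j\sqrt\rho}.$$

Set $r_0=0$. The remaining choices use the standard decay of Chebyshev coefficients (Trefethen, 2013, Chs. 7–8).

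- In case (a), take $\rho=j^{-2}$ and $r_j=j^5$. Then $\sigma_j\tau_k(r_j)^{-1/2}\le Cj^{5A/2}$, while $a_{kj}$ decays faster than every power because $q_k$ is $C^\infty$.
- In case (b), $q_k$ is analytic, so $|a_{kj}|\le Ce^{-2\nu j}$ for some $\nu\in(0,1]$. Take $\rho=\nu^2/9$, $r_j=j\lceil\rho^{-2}\rceil$, and $\kappa=\nu/\lceil\rho^{-2}\rceil$. Then $\sigma_j\tau_k(r_j)^{-1/2}\le Ce^{3\nu j/2}$.

The summability condition holds in both cases. Thus $N^{-1}\sum_nZ_n\hat Y_n^k=\sum_ja_{kj}\hat\mu_j$ is asymptotically linear with limit $\mathrm E(M_n\zeta_n^k)$. The claim follows from (3) and the central limit theorem.

(iii) Add $W_n$ to $M_n$. Now $\zeta_n^k$ is itself linear in $M_n$, and $|[\zeta_n^k]_B|\le|\zeta_n^k|$ is square-integrable, so the argument for (i) applies to each type separately. Under the bounds in (ii), $W_n'd=\alpha_n$ is bounded. The regression residual then has a bounded conditional second moment, so square-integrability of $W_n$ suffices for the central limit theorem. ∎

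*Proof of Theorem 3.* Since $e^{\zeta_n^k}=m_n^k/(1-m_n^k)$, expression (10) equals (4), and Lemma 1 applies. Each $\mu_r$ is identified because $\mathrm P(I_n\ge r)>0$. The integrand in (10) is a sum of fixed polynomials times exponentials of linear forms. On $\mathcal B$, the coefficients $a_r(b)$ and their first two derivatives are therefore bounded by $C^{1+|r|}/r!$. By (11),

$$\sum_r\frac{C^{1+|r|}}{r!}\,\mathrm P(I_n\ge r)^{-1/2}\le\sum_r\big(Ca^{-1/2}\big)^{1+|r|}(r!)^{\gamma/2-1}<\infty.$$

Apply Lemma A.1 with $\sigma_r=1$. It shows that $\hat Q$ and its first two derivatives converge uniformly on $\mathcal B$, and that $\sqrt N\nabla\hat Q(\beta)$ is asymptotically normal with mean zero. Consistency follows, and expanding the first-order condition completes the proof. ∎

### Proof of Theorem 4

Under Assumption C, the support of $\zeta_n$ is compact. On it, $\alpha$ is a continuous function of $\zeta$, and

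$$\zeta=h+\alpha\mathbf 1+\mathbf JG(\zeta)$$

holds with a nonsingular Jacobian in $\zeta$. The implicit function theorem has two consequences. First, finitely many analytic arcs $\alpha\mapsto\zeta(\alpha)$ cover the support. Second, for $(\tilde h,\tilde{\mathbf J})$ near $(h,\mathbf J)$, each support point $\zeta$ continues to an equilibrium $\tilde\zeta(\zeta)$ with the same $\alpha$. This continuation is continuously differentiable in the parameters, uniformly over the support.

I use the following theorem of Ax (1971). If $y_1,\dots,y_p$ are complex power series in one variable, without constant terms and linearly independent over $\mathbb Q$, then $\mathbb C(y_1,\dots,y_p,e^{y_1},\dots,e^{y_p})$ has transcendence degree at least $p+1$ over $\mathbb C$.

**Lemma A.2.** *Suppose Assumption C holds.*

*(a) Under (L), no nonzero polynomial in $(e^{\zeta_n^1},\dots,e^{\zeta_n^K})$ vanishes almost surely.*

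*(b) Under (P), no nonzero entire function of $m_n$ vanishes almost surely.*

*(c) Under (L), with $K=2$ and no covariates, let $\Gamma$ be entire with $\Gamma(m_n)=0$ almost surely. Suppose there is $\rho\in(0,1)$ such that, for every $B$, $\log|\Gamma(x)|\le C_B(1+|x|)^\rho$ whenever $\min(|x_1|,|x_2|)\le B$. Then $\Gamma\equiv0$.*

*Proof.* (a) Choose an arc with positive probability. Since $\zeta_n$ has no atoms, a polynomial that vanishes almost surely vanishes at uncountably many points of the arc, and hence on all of it. On the arc, the functions $y_k=\zeta^k-\zeta^1$, $k\ge2$, are linearly independent over $\mathbb Q$ modulo constants, since otherwise an integer combination would have an atom.

Each $y_k$ is affine in $m$, and each $m^\ell$ is rational in $e^{\zeta^\ell}$. So both $y_k$ and $e^{y_k}$ lie in $\mathbb C(e^{\zeta^1},\dots,e^{\zeta^K})$. By Ax's theorem, this field has transcendence degree $K$. Its generators are thus algebraically independent, and the polynomial is zero.

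(b) Equation (2) is a contraction, so its solution $m(\alpha)$ is unique and analytic on $\mathbb R$. If $\Gamma(m_n)=0$ almost surely, then $\Gamma(m(\alpha))=0$ for all $\alpha$. As $\alpha\to-\infty$, the normal tail expansion gives

$$\log\prod_km^k(\alpha)^{r_k}=-|r|\alpha^2/2-\alpha\,h'r+O(\log|\alpha|).$$

Suppose $\Gamma\not\equiv0$, and consider the monomials of lowest total degree in its Taylor series at zero. By (P), their values of $h'r$ are distinct. The one with the largest $h'r$ dominates the others and the remainder of higher degree. Hence $\Gamma(m(\alpha))\ne0$ for very negative $\alpha$, a contradiction.

(c) Write $\beta=(\beta_0,\beta_1,\beta_2)'$. The variable $s_n=M_n'\beta$ has no atoms, so $(\beta_1,\beta_2)\neq0$. Exchanging the types if necessary, take $\beta_1\ne0$. For $\lambda\notin\{0,1\}$, the conic $x_1(1-x_2)=\lambda x_2(1-x_1)$ is parametrized by

$$x_\lambda(z)=\Big(\frac{\lambda}{\lambda-1}+z,\ -\frac1{\lambda-1}-\frac{\lambda}{(\lambda-1)^2z}\Big),\qquad z\in\mathbb C\setminus\{0\}.$$

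By (3), $m_n$ lies on the conic with $\lambda=e^{s_n}$. For complex $s$ and $\lambda=e^s$, the equation $\beta_0+\beta_1x_1+\beta_2x_2=s$ on the conic reads

$$\beta_1z-\frac{\beta_2\lambda}{(\lambda-1)^2z}=s-\beta_0-\frac{\beta_1\lambda-\beta_2}{\lambda-1}. \tag{14}$$

Let $\Omega$ be the set of $s\in\mathbb C$ at which $e^s\ne1$ and the right side of (14) is nonzero. Its complement is discrete, so $\Omega$ is connected. On $\Omega$, equation (14) has two nonzero roots, counted with multiplicity, if $\beta_2\ne0$, and one if $\beta_2=0$. The product of $\Gamma(x_\lambda(z))$ over these roots is symmetric in them, so it is holomorphic in $s$. It vanishes at $s_n$ almost surely, and hence throughout $\Omega$.

For all but countably many real $s$, every point $s+2\pi\mathrm ij$, $j\in\mathbb Z$, lies in $\Omega$. Fix such an $s$, and let $\phi(z)=\Gamma(x_{e^s}(z))$. For each $j$, $\phi$ has a zero $z_j$ that solves (14) with $s+2\pi\mathrm ij$ in place of $s$. These zeros are distinct, and (14) gives $|z_j|+|z_j|^{-1}\le C(1+|j|)$.

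Write $\phi(z)\phi(1/z)=\Phi(z+1/z)$ with $\Phi$ entire. One coordinate of $x_\lambda(z)$ is bounded for $|z|\le1$ and the other for $|z|\ge1$, so $\Phi$ has order at most $\rho<1$. Yet its number of zeros in a disc grows at least linearly in the radius. Jensen's formula forces $\Phi\equiv0$, so $\phi\equiv0$. Thus $\Gamma$ vanishes on conics whose union is dense in $(0,1)^2$, and $\Gamma\equiv0$. ∎

*Proof of part (i).* Given $\zeta$, the sizes, and the covariates, each pattern of choices has a probability that is a function of $\zeta$. These finitely many functions span a space that contains the constants. Let the vector $\varphi(\zeta)$ be a basis of this space. Its elements are rational in the $e^{\zeta^k}$ under (L) and polynomial in $m$ under (P). By Lemma A.2, $\mathrm E[\varphi(\zeta_n)\varphi(\zeta_n)']$ is nonsingular.

For parameters near the truth, write $\tilde\zeta_n=\tilde\zeta(\zeta_n)$ and define

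$$\lambda=\mathrm E[\varphi(\tilde\zeta_n)\varphi(\zeta_n)']^{-1}\,\mathrm E[\varphi(\zeta_n)-\varphi(\tilde\zeta_n)].$$

This vector tends to zero as the parameters approach the truth. Hence $1+\lambda'\varphi(\zeta_n)>0$ nearby, and

$$\mathrm E\big[(1+\lambda'\varphi(\zeta_n))\,\varphi(\tilde\zeta_n)\big]=\mathrm E[\varphi(\zeta_n)].$$

Because the span contains the constants, this weight has mean one. Draw $\zeta_n$ from the reweighted law, and let the network play the equilibrium $\tilde\zeta_n$. Sizes and covariates are independent of $\zeta_n$, so the data have exactly their original distribution. Assumption B.2 persists by continuity. ∎

*Proof of part (ii).* I show that the semiparametric information for $\beta$ is zero, following the strategy that Chamberlain (2010) uses for binary panels. Move $(h_1,J_{11},\dots,J_{1K})$ by $tu$, and let $m_t(m)$ be the continued equilibrium. For a bounded function $s$ with $\mathrm E[s(m_n)]=0$, reweight the law of $m_n$ by $1+ts(m)$. Then generate choices from $m_t(m)$, with likelihood

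$$p(\omega\mid I,x)=\prod_kx_k^{S^k}(1-x_k)^{I^k-S^k}\qquad\text{at }x=m_t(m).$$

The density of $(m,I,\omega)$ is positive and continuously differentiable in $t$. Its Fisher information is finite and continuous, since sizes have finite means. It is therefore differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6), with score $s(m)+\sigma$, where $\sigma=\partial_t\log p(\omega\mid I,m_t(m))|_{t=0}$. This property passes to any statistic, with the score replaced by its conditional expectation (Le Cam and Yang, 1988). The data $O=(I,\omega)$ thus have score $\mathrm E(s+\sigma\mid O)$.

I claim that this score can be made arbitrarily small in $L^2$ by the choice of $s$. It suffices to show that any mean-zero $\xi(O)\in L^2$ that is orthogonal to every $s(m)$ is also orthogonal to $\sigma$. For such a $\xi$, the function

$$\Gamma(x)=\sum_I\mathrm P(I_n=I)\sum_\omega\xi(I,\omega)\,p(\omega\mid I,x)$$

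satisfies $\Gamma(m_n)=\mathrm E(\xi\mid m_n)=0$ almost surely.

Choose $\delta>0$ with $m_n\in[\delta,1-\delta]^K$. Each pattern $\omega$ has probability at least $\delta^{|I|}$ given $I$, so

$$|\xi(I,\omega)|\le\|\xi\|_2\,\mathrm P(I_n=I)^{-1/2}\delta^{-|I|/2}.$$

For complex $x$, $\sum_\omega|p(\omega\mid I,x)|\le\prod_k(1+2|x_k|)^{I^k}$. Grouping terms by $r=\max_kI^k$ gives

$$|\Gamma(x)|\le\|\xi\|_2\sum_{r\ge0}(r+1)^K\max_k\mathrm P(I_n^k\ge r)^{1/2}\prod_k\big[\delta^{-1/2}(1+2|x_k|)\big]^r.$$

In both cases (a) and (b), the series converges locally uniformly, so $\Gamma$ is entire. In case (b), when $\min_k|x_k|\le B$, the bound is at most a constant times

$$\sum_r[C_B(1+|x|)]^r(r!)^{-\gamma/2}\le2\exp\big(C_B'(1+|x|)^{2/\gamma}\big),$$

where $2/\gamma<1$. Lemma A.2 gives $\Gamma\equiv0$ in both cases. Termwise differentiation then yields $\mathrm E(\xi\sigma\mid m)=\partial_t\Gamma(m_t(m))|_{t=0}=0$, which proves the claim.

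For each $j$, choose $s_j$ so that the score of $O$ has variance at most $j^{-4}$, and set $t=j/\sqrt N$. By differentiability in quadratic mean, $N$ times the squared Hellinger distance from the truth has a limit of at most $j^{-2}/4$. The squared total variation distance between samples of $N$ networks is bounded by this product. Now let $j=j_N\to\infty$ slowly enough that the product tends to zero and that $t_N=j_N/\sqrt N$ satisfies $t_N(1+\sup|s_{j_N}|)\to0$. These processes have the stated properties. ∎
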